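# Bounded Kuhn-Tucker Multipliers and Homotopy Stability in Lipschitz Optimization: A Pointwise Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine what pointwise first-order information says about the homotopy type of a feasible set. For Lipschitz constraints on a closed Lipschitz neighborhood retract in $\mathbb R^n$, we prove that continuous $k$-parameter families of points can be deformed into the perturbed feasible sets, with a linear error bound, if and only if the sets of Mangasarian-Fromovitz directions are $(k-1)$-connected in a uniform sense. For directionally differentiable constraints on a set whose adjacent and contingent cones agree, these are the directions by which upper convexificators bound the Kuhn-Tucker multipliers. The proof rests on a local-to-global theorem in complete metric spaces. We deduce that, on a compact convex set, uniformly bounded Michel-Penot multipliers give homotopy stability and approximate Kuhn-Tucker points at minimax levels. We also show that the mountain pass theorem, in the form that asserts a Palais-Smale sequence, holds for every Fréchet differentiable function on a Banach space, and that it fails for Lipschitz Gâteaux differentiable functions on a Hilbert space.

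**Keywords** Upper convexificators · Constraint qualifications · Kuhn-Tucker multipliers · Homotopy stability · Error bounds · Minimax theorems

## 1 Introduction and Preliminaries

For programs with continuously differentiable data, the Mangasarian-Fromovitz constraint qualification has two classical meanings. Gauvin (Ref. [1]) proved that it holds at a local minimizer exactly when the Kuhn-Tucker multiplier set is nonempty and bounded. Guddat, Jongen and Rückmann (Ref. [2]) proved that it holds throughout a compact feasible set exactly when small perturbations leave the topological type of that set unchanged. Nonsmooth results of the second kind have been based on the generalized derivatives of Clarke (Refs. [3, 4]).

Results of the first kind are available for much smaller objects. Ioffe (Ref. [5]) proved a multiplier rule with the Michel-Penot subdifferential (Ref. [6]). Li and Zhang (Ref. [7]), who name stability as a motivation, extended Gauvin's theorem to upper convexificators (Ref. [8]). Their Example 3.2 has bounded convexificator multipliers but unbounded Clarke and Michel-Penot multipliers. One checks, however, that its feasible set breaks into two pieces under an arbitrarily small perturbation. So what do such qualifications say about stability?

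The difficulty is that these objects have no semicontinuity: a direction of descent at a point need not be one at neighboring points. The standard deformation theorems need descent on a whole neighborhood. Chang (Ref. [9]) obtains it from the Clarke subdifferential, and Ghoussoub and Preiss (Ref. [10]) from norm-to-weak\* continuity of the derivative. The theory of the weak slope (Refs. [11–13]) builds it into the definition of a regular point. Pointwise descent is known to give error bounds through Ekeland's principle (Refs. [14–16]), but an error bound does not control the homotopy type. Indeed, Elekes (Ref. [17]) found that level curves of a differentiable function without critical points may branch.

In this paper, we show that stability is governed by the set of *all* directions that verify the qualification, as the convexificators vary. Uniform nonemptiness of these sets corresponds to the error bound. Their uniform $(k-1)$-connectedness is necessary and sufficient for an error bound that is continuous in $k$ parameters (Theorem 3.1). This holds for all Lipschitz data on a closed Lipschitz neighborhood retract, with the directions computed at each point along one freely chosen sequence of scales. The description by convexificators requires directional differentiability and equality of the adjacent and contingent cones. We also obtain a pointwise first-order test for the weak slope to be bounded away from zero on such sets (Corollary 3.1).

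Two applications follow. On a compact convex set, uniformly bounded Michel-Penot multipliers imply homotopy stability, and they yield approximate Kuhn-Tucker points at minimax levels (Theorem 4.1). In a Banach space, every minimax value of a Fréchet differentiable function has a Palais-Smale sequence, with no continuity of the derivative (Theorem 4.2). Examples show that connectedness and uniformity cannot be dropped, and that Gâteaux differentiability does not suffice. Our conclusions concern homotopy type, not homeomorphism type.

Everything rests on Theorem 2.1. Its proof uses induction over skeleta, as in Michael's selection theory (Ref. [18]), and nearly maximal steps, as in the usual proof of Ekeland's principle. The new device is to lower the top-dimensional cells asynchronously, each at a scale of its own. The role of connectivity of descent sets is familiar from piecewise linear Morse theory (Ref. [19]). The deformation lemma of Kashiwara and Schapira (Ref. [20]) also has a pointwise hypothesis, but it concerns the exact germs of the level sets, which first-order data do not determine.

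We now fix the notation. All maps are continuous, and a polyhedron is a finite union of simplices in a Euclidean space. We write $B(x,r)$ for an open ball and $t_+=\max\{t,0\}$. The closed unit ball of $\mathbb R^m$ is $\mathbb B^m$ and its boundary is $\mathbb S^{m-1}$; thus $\mathbb B^0$ is a point and $\mathbb S^{-1}=\emptyset$. The adjacent cone $A(S,x)$ and the contingent cone $T(S,x)$ are the inner and outer limits of $(S-x)/r$ as $r\downarrow0$. The negative polar of a cone $T$ is $T^-$.

Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz. A closed set $\partial^*f(x)$ is an upper convexificator of $f$ at $x$ if
$$\liminf_{r\downarrow0}r^{-1}[f(x+rv)-f(x)]\le\sup_{\xi\in\partial^*f(x)}\langle\xi,v\rangle,\qquad\forall v\in\mathbb R^n.$$
The Michel-Penot subdifferential $\partial^{mp}f(x)$ is the compact convex set with support function
$$f^\diamond(x;v)=\sup_{z\in\mathbb R^n}\limsup_{r\downarrow0}r^{-1}[f(x+rz+rv)-f(x+rz)].$$
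Directly from this formula, $f^\diamond$ is subadditive in $f$, and $(\max_i f_i)^\diamond(x;v)$ is at most the maximum of $f_i^\diamond(x;v)$ over the indices active at $x$.

**Definition 1.1** Let $(Z,d)$ be a metric space and let $\varphi:Z\to\mathbb R$ be continuous.

(a) The function $\varphi$ is *$k$-stable on $(a,b)$*, with constant $\kappa$, if the following holds. For every polyhedron $P$ with $\dim P\le k$, every map $u:P\to\{\varphi<b\}$ and every $t\in[a,b)$, there is a homotopy $u_\tau:P\to Z$, $0\le\tau\le1$, with $u_0=u$, $\varphi\circ u_1\le t$ and
$$d(u_\tau(z),u(z))\le\kappa\,[\varphi(u(z))-t]_+,\qquad\forall z,\tau .$$
We call such a homotopy a *push to level $t$*.

(b) Let $Q$ be a closed subset of a polyhedron $P$ and let $u^0:P\to Z$ be a map. Put $c=\inf_u\max_P\varphi\circ u$, where $u:P\to Z$ runs over the maps that agree with $u^0$ on $Q$. If $c>\sup_Q\varphi\circ u^0$, then $c$ is a *minimax value* of $\varphi$ of dimension $\dim P$.

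The mountain pass is the case $P=[0,1]$, $Q=\{0,1\}$. We refer to values of $\varphi$ as heights. Suppose that pushes to finitely many levels $t_i\ge l$ are performed one after another, in any order. Then a point of initial height $h$ always stays within distance
$$\kappa\,(h-l)_+\tag{1}$$
of its initial position. Indeed, a push that finds it at a height $h'>t_i$ moves it by at most $\kappa(h'-t_i)$ and lowers $(\varphi-l)_+$ by at least $h'-t_i$. The other pushes do not move it.

## 2 A Pointwise Criterion for Stability

Let $W=\{x\in Z\mid a<\varphi(x)<b\}$. For an integer $m\ge0$, consider the following condition.

**(P$_m$)** For every $K>0$ there is $K'\ge K$ such that each $x\in W$ admits arbitrarily small $r>0$ with this property: every map $w:\mathbb B^m\to B(x,Kr)$ with $\varphi\circ w\le\varphi(x)-2r$ on $\mathbb S^{m-1}$ is homotopic, within $B(x,K'r)$ and relative to $\mathbb S^{m-1}$, to a map into $\{\varphi\le\varphi(x)-r\}$.

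The radii may form an arbitrarily sparse sequence, depending on $x$, $m$ and $K$. No relation is assumed between the radii at different points.

**Theorem 2.1** *Let $Z$ be a complete metric space, let $\varphi:Z\to\mathbb R$ be Lipschitz, and let $k\ge0$.*

(a) *If (P$_0$), …, (P$_k$) hold, then $\varphi$ is $k$-stable on $(a,b)$. The constant depends only on $k$, the Lipschitz constant and the correspondences $K\mapsto K'$.*

(b) *Conversely, if $\varphi$ is $k$-stable on $(a,b)$, then (P$_0$), …, (P$_k$) hold.*

(c) *If $\varphi$ is $k$-stable on $(a,b)$, then $(a,b)$ contains no minimax value of dimension at most $k$, and the pair $(\{\varphi<b\},\{\varphi\le t\})$ is $k$-connected for $t\in[a,b)$. If $\varphi$ is $k$-stable for every $k$, then the inclusions $\{\varphi\le t\}\subset\{\varphi\le s\}$, $a\le t\le s<b$, are weak homotopy equivalences.*

*Proof* By rescaling the metric, we may assume that $\varphi$ is 1-Lipschitz.

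(a) We argue by induction. Assume that $\varphi$ is $(m-1)$-stable with constant $\kappa$ and that (P$_m$) holds. For $m=0$ the first assumption is vacuous, and we take $\kappa=0$. Put $K=1+3\kappa$, let $K'$ be given by (P$_m$), and put $C=3(K'+1)+\kappa$.

*Claim.* Let $a<t<s<b$ and $0<\varepsilon\le s-t$. Let $P$ be a polyhedron with $\dim P\le m$, let $u:P\to\{\varphi\le s\}$, and let $Q\subset P$ be a compact set on which $\varphi\circ u<t$. Then there is a homotopy that starts at $u$, is stationary on $Q$, keeps each point within $C(s-t)$ of its initial position, and ends in $\{\varphi\le t+\varepsilon\}$.

Call a pair $(x,r)$ *admissible* if $x\in W$, the radius $r$ has the property in (P$_m$), and $(K+2)r\le\varepsilon$. Its *core* is $B(x,r/2)$. The cores, together with $\{\varphi<t\}$, form an open cover of $\{\varphi\le s\}$. We shall deform $u$ repeatedly, using two operations.

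*Subdivision.* Given a polyhedron that is currently mapped into $\{\varphi\le s\}$, triangulate it so finely that each $m$-simplex is mapped into $\{\varphi<t\}$ or into a core. The $m$-simplices mapped into $\{\varphi<t\}$ are declared *finished*. Every other $m$-simplex $\sigma$ is declared *waiting*. It receives an admissible pair $(x_\sigma,r_\sigma)$ whose core contains its current image. We choose $r_\sigma$ larger than half the supremum of the radii of all such pairs. The *due level* of $\sigma$ is
$$l_\sigma=\varphi(x_\sigma)-2r_\sigma .$$
Since the core meets $\{\varphi\le s\}$, we have $\varphi(x_\sigma)-r_\sigma/2<s$.

*Lowering to a level $l\in[t,s]$.* Let $\Sigma$ be the union of all simplices of dimension less than $m$ created so far. Push the restriction of the current map to $\Sigma$ to level $l$. The induction hypothesis applies, because points enter $\Sigma$ at height at most $s$, and a completed push raises no height. The boundaries of finished simplices do not move, so we extend the homotopy to be stationary on those simplices. On each waiting simplex $\sigma$, we extend it by composing with a retraction of $\sigma\times[0,1]$ onto $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. The image of $\sigma$ then stays in the union of its previous image and the tracks of its boundary points.

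We begin by subdividing $P$, so finely that all $m$-simplices meeting $Q$ are finished. As long as some waiting simplex has due level greater than $t$, we choose a waiting simplex $\sigma$ with the *largest* due level and process it as follows.

1. Lower to the level $l_\sigma$.
2. Use (P$_m$) to deform the map on $\sigma$, relative to $\partial\sigma$ and within $B(x_\sigma,K'r_\sigma)$, into $\{\varphi\le\varphi(x_\sigma)-r_\sigma\}\subset\{\varphi\le s\}$.
3. Subdivide $\sigma$. It ceases to be waiting, and the new waiting simplices are its *children*.

When no such simplex remains, we lower to the level $t$ and stop.

To justify step 2, observe that every lowering performed while a simplex $\sigma$ is waiting has level at least $l_\sigma$. This includes the final lowering. When $\sigma$ is created, its image lies in its core, and so its heights are below $l_\sigma+5r_\sigma/2$. By (1), its boundary points move by at most $5\kappa r_\sigma/2$ while it waits. Step 2 for another simplex does not affect $\sigma$. Hence
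$$\text{the image of }\sigma\text{ stays in }B(x_\sigma,Kr_\sigma)\text{ until step 2 is applied to }\sigma.\tag{2}$$
After step 1, the heights on $\partial\sigma$ are at most $l_\sigma$. Thus (P$_m$) applies.

Next, we show that the procedure stops. Let $\sigma_1,\sigma_2,\dots$ be a chain in which each simplex is a child of the preceding one, and let $(x_i,r_i)$ be the associated pairs. Put $e_i=\varphi(x_i)-r_i/2$. When $\sigma_{i+1}$ is created, its image lies in
$$B(x_{i+1},r_{i+1}/2)\cap B(x_i,K'r_i)\cap\{\varphi\le\varphi(x_i)-r_i\}.$$
Therefore
$$e_{i+1}<e_i-r_i/2,\qquad d(x_i,x_{i+1})\le K'r_i+r_{i+1}.\tag{3}$$
Moreover $e_1<s$, and $e_i-r_i/2>t$ whenever $\sigma_i$ is processed. It follows that
$$\sum_{\sigma_i\text{ processed}}r_i\le2(s-t).\tag{4}$$

Suppose that the procedure never stops. Each subdivision is finite, so König's lemma gives an infinite chain of processed simplices. By (3), (4) and completeness, $r_i\to0$ and $x_i\to x$, where $\varphi(x)\in[t,s]$. Thus $x\in W$, and there is an admissible pair $(x,r)$. For large $i$, its core contains $B(x_i,r_i/2)$, and hence the image that $\sigma_i$ had when it was created. Our choice of radii then gives $r_i>r/2$, a contradiction.

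We have obtained a finite concatenation of homotopies, all stationary on $Q$. At the end, the heights on $\Sigma$ and on the finished simplices are at most $t$. A simplex $\sigma$ that is still waiting has $l_\sigma\le t$. By (2), its heights are at most $t+(K+2)r_\sigma\le t+\varepsilon$.

To estimate the displacement of $z\in P$, let $\sigma_1,\dots,\sigma_N$ be the chain, possibly empty, of waiting simplices that have contained $z$ in their interior. All but possibly the last were processed, so (4) gives $\sum r_i\le3(s-t)$. While $z$ is interior to the current simplex $\sigma_i$, its image lies in $B(x_i,K'r_i)$. Since $d(u(z),x_1)<r_1$, it follows from (3) that this image is within $(K'+1)\sum r_i$ of $u(z)$. Afterwards, $z$ belongs to a finished simplex or to $\Sigma$, and by (1) it moves at most $\kappa(s-t)$ further. The Claim is proved.

Now let $u:P\to\{\varphi<b\}$ and $t\in[a,b)$. We may assume that $h=\max_P\varphi\circ u-t>0$. Put $h_i=2^{-i}h$ and $Q_i=\{\varphi\circ u\le t+h_i/8\}$. For $i=0,1,\dots$, apply the Claim to the current map with the levels $t+h_i/4<t+h_i$, with $\varepsilon=h_i/4$, and with $Q=Q_i$. This is legitimate: the sets $Q_i$ decrease, so the current map equals $u$ on $Q_i$, and the $i$th homotopy ends in $\{\varphi\le t+h_{i+1}\}$.

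The $i$th homotopy moves points by at most $Ch_i$. By completeness, the infinite concatenation extends continuously to a final map into $\{\varphi\le t\}$. Points with $\varphi(u(z))\le t$ never move. For any other point, let $i$ be the first index with $z\notin Q_i$. Its displacement is at most
$$2Ch_i\le16C\,[\varphi(u(z))-t].$$
Thus $\varphi$ is $m$-stable with constant $16C$.

(b) For small $r$, push $w$ to the level $\varphi(x)-2r$. This fixes $\mathbb S^{m-1}$ and gives (P$_m$) with $K'=K+\kappa(K+2)$.

(c) Let $c\in(a,b)$ be a minimax value of dimension at most $k$. Take a competing map into $\{\varphi<b\}$ and push it to a level $t\in[a,c)$ with $t\ge\sup_Q\varphi\circ u^0$. The result contradicts the definition of $c$.

Next, let $m\le k$ and $u:(\mathbb B^m,\mathbb S^{m-1})\to(\{\varphi<b\},\{\varphi\le t\})$, and put $s=\max\varphi\circ u$. Choose $\eta>0$ with $s+\kappa\eta<b$, and push $u$ down to level $t$ in steps of size at most $\eta$. The resulting homotopy fixes $\mathbb S^{m-1}$ and stays in $\{\varphi\le s+\kappa\eta\}$. Hence the pair is $k$-connected. If this holds for all $k$, then each inclusion $\{\varphi\le t\}\subset\{\varphi<b\}$ is a weak homotopy equivalence, and the last assertion follows. $\square$

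## 3 Stability in Terms of Convexificators

Consider the problem studied in Ref. [7],
$$\text{(MPIS)}\qquad\text{Min }(f_i(x))_{i\in I},\quad\text{s.t. } g_j(x)\le0\ \ (j\in J),\quad x\in S,$$
where $I$ and $J$ are finite and all functions are $L$-Lipschitz on $\mathbb R^n$, with $L>0$. Put
$$\theta=\max_{j\in J}g_j,\qquad J(x)=\{j\mid g_j(x)=\theta(x)\},\qquad X_t=\{x\in S\mid\theta(x)\le t\}.$$
Thus $X=X_0$ is the feasible set, and $J(x)$ lists the constraints binding at $x$ when the right-hand side is changed to $\theta(x)$.

Throughout this section, $S$ is closed and there is an $M$-Lipschitz retraction $\pi$ of an open set $U\supset S$ onto $S$. Closed convex sets and polyhedra, convex or not, have this property.

Let $\varphi:\mathbb R^n\to\mathbb R$ be any $L$-Lipschitz function, for instance $\theta$. For $x\in S$ and $r>0$, put
$$\varphi_r(v)=r^{-1}[\varphi(x+rv)-\varphi(x)],\qquad S_r=r^{-1}(S-x).$$
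A *model at $x$* is a pair $(p,T)$, with $T$ closed, such that $\varphi_r\to p$ and $\operatorname{dist}(\cdot,S_r)\to\operatorname{dist}(\cdot,T)$ uniformly on bounded sets along some sequence $r\downarrow0$. Models exist by the Arzelà-Ascoli theorem.

Choose, in any manner, one model at each point of $W=\{x\in S\mid a<\varphi(x)<b\}$. The *Mangasarian-Fromovitz directions* at $x$ form the sets
$$V(x,K)=\{v\in T\mid |v|<K,\ p(v)<-1\}.$$
Our constraint qualifications are the following.

**(Q$_m$)** For every $K>0$ there is $K'\ge K$ such that, for all $x\in W$, every map $\mathbb S^{m-1}\to V(x,K)$ extends to a map $\mathbb B^m\to V(x,K')$.

Thus (Q$_0$) says that, for some $K'$, all the sets $V(x,K')$ are nonempty. Condition (Q$_1$) says that any two directions in $V(x,K)$ can be joined in $V(x,K')$.

**Theorem 3.1** *Let $S$ and $\varphi$ be as above, and let $k\ge0$.*

(a) *If (Q$_0$), …, (Q$_k$) hold, then $\varphi|_S$ is $k$-stable on $(a,b)$. The constant depends only on $k$, $L$, $M$ and the correspondences $K\mapsto K'$.*

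(b) *If $\varphi|_S$ is $k$-stable on $(a,b)$, then (Q$_0$), …, (Q$_k$) hold for every choice of the models.*

(c) *Let $\varphi=\theta$. Suppose that the $g_j$ are directionally differentiable at $x\in W$ and that $A(S,x)=T(S,x)$. Then $V(x,K)$ consists of those $v\in T(S,x)$ with $|v|<K$ for which there are bounded upper convexificators satisfying*
$$\langle\eta,v\rangle<-1,\qquad\forall\eta\in\bigcup_{j\in J(x)}\partial^*g_j(x).\tag{5}$$

*Proof* Fix $x\in W$, and let $r$ run through the sequence defining its model. The maps $\pi_r(v)=r^{-1}[\pi(x+rv)-x]$ are $M$-Lipschitz retractions onto $S_r$. They fix $0$ and are defined on any given ball when $r$ is small. A subsequence converges locally uniformly to a map $q:\mathbb R^n\to T$. Comparing $v$ with a nearest point of $S_r$, and passing to the limit, we get
$$|\pi_r(v)-v|\le(M+1)\operatorname{dist}(v,S_r),\qquad|q(v)-v|\le(M+1)\operatorname{dist}(v,T).\tag{6}$$

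We shall use the following construction. Given maps $e:\mathbb B^m\to\mathbb R^n$ and $w:\mathbb S^{m-1}\to\mathbb R^n$, attach to $e$ a collar consisting of the segments from $e(\zeta)$ to $w(\zeta)$, $\zeta\in\mathbb S^{m-1}$. This gives a map of $\mathbb B^m$ with boundary values $w$.

(a) Fix $m\le k$ and $K$, and let $K'$ be given by (Q$_m$). We verify the property in (P$_m$) at the radii $2r/3$. After rescaling, we are given a map $w:\mathbb B^m\to S_r$ with $|w|<2K/3$ and with $\varphi_r\circ w\le-4/3$ on $\mathbb S^{m-1}$. All terms $o(1)$ below are uniform in $w$.

By (6), $q\circ w=w+o(1)$. So, for small $r$, the map $q\circ w$ sends $\mathbb S^{m-1}$ into $V(x,K)$. Extend this restriction to a map $\mathbb B^m\to V(x,K')$ and attach a collar. We obtain a map $e$ that agrees with $w$ on $\mathbb S^{m-1}$ and has its values within $o(1)$ of $V(x,K')$. By (6), $\pi_r\circ e=e+o(1)$, and hence
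$$\varphi_r\circ\pi_r\circ e\le-1+o(1)\le-2/3.$$
The homotopy $\pi_r((1-\tau)w+\tau e)$ joins $w$ to $\pi_r\circ e$ in $S_r$, fixes $\mathbb S^{m-1}$, and has norm at most $M(K'+1)$. Thus (P$_m$) holds, and Theorem 2.1(a) applies.

(b) Let $\kappa$ be the stability constant, let $m\le k$, and let $e:\mathbb S^{m-1}\to V(x,K)$. Choose $\varepsilon\in(0,1)$ with $p\circ e<-1-2\varepsilon$. Extend $e$ to a map $\bar e:\mathbb B^m\to B(0,K)$, and put $w=\pi_r\circ\bar e$. Then $|w|\le MK$ and $\varphi_r\circ w\le LMK$. On $\mathbb S^{m-1}$ we have $w=e+o(1)$, and so $\varphi_r\circ w\le-1-\varepsilon$ there for small $r$.

Push $x+rw$ to the level $\varphi(x)-(1+\varepsilon)r$ and rescale. This gives a map $w':\mathbb B^m\to S_r$ with the same boundary values as $w$, such that
$$\varphi_r\circ w'\le-1-\varepsilon,\qquad|w'|\le R:=MK+\kappa(LMK+2).$$
Attach a collar to obtain the boundary values $e$, and compose with $q$. By (6), the result extends $e$, lies in $T$, and has its values within $o(1)$ of those of $w'$. For small $r$, it therefore lies in $V(x,R+1)$. Since $R$ does not depend on $x$, (Q$_m$) holds.

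(c) Here the only model is $p=\max_{j\in J(x)}g_j'(x;\cdot)$, $T=T(S,x)$. Bounded convexificators are compact, so (5) implies $p(v)<-1$.

Conversely, let $p(v)<-1$. Following the construction of upper convex approximations in Ref. [21], put
$$C_j=\{\eta\mid|\eta|\le L,\ \langle\eta,v\rangle\le g_j'(x;v)\},\qquad j\in J(x).$$
The function $g_j'(x;\cdot)$ is positively homogeneous and $L$-Lipschitz. So $C_j\ne\emptyset$, and the minimax theorem gives, for every $y$,
$$\max_{\eta\in C_j}\langle\eta,y\rangle=\inf_{\lambda\ge0}\,[g_j'(x;\lambda v)+L|y-\lambda v|]\ge g_j'(x;y).$$
Thus the $C_j$ are bounded upper convexificators, and they satisfy (5). $\square$

Condition (5) is the qualification (CQ1) of Ref. [7], with a normalization. Taking the scalar product of $v$ with the Kuhn-Tucker inclusion of Ref. [7], for a convex subcone containing $v$, gives $\sum_j\beta_j\le K$ whenever the convexificators of the objectives lie in the unit ball. So (Q$_0$) is a uniform form of the boundedness of multipliers.

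The *weak slope* of $\varphi|_S$ at $x$ (Ref. [11]) is the supremum of the numbers $\gamma\ge0$ for which there are $\delta>0$ and a map $H:(S\cap B(x,\delta))\times[0,\delta]\to S$ with
$$|H(y,\tau)-y|\le\tau,\qquad\varphi(H(y,\tau))\le\varphi(y)-\gamma\tau.$$

**Corollary 3.1** *Let $S$ and $\varphi$ be as above.*

(a) *Let $S$ be compact and let $\theta|_S$ be $n$-stable on $(0,\delta)$ with constant $\kappa$. Then there is a retraction $\rho:X_{\delta/2}\to X$ with $|\rho(x)-x|\le\kappa\,\theta(x)_+$.*

(b) *Under the assumptions of (a), there is $\varepsilon>0$ with the following property. If $\tilde\theta$ is $L$-Lipschitz, $\tilde\theta|_S$ is $n$-stable on $(0,\delta)$ with constant $\kappa$, and $|\tilde\theta-\theta|\le\varepsilon$ on $S$, then $\tilde X=\{x\in S\mid\tilde\theta(x)\le0\}$ is homotopy equivalent to $X$.*

(c) *The weak slope of $\varphi|_S$ is bounded away from zero on $W$ if and only if (Q$_0$), …, (Q$_{n+1}$) hold.*

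*Proof* (a) Cover $X_{\delta/2}$ by a finite union $P\subset U$ of small cubes on which $\theta\circ\pi<\delta$. Push $\pi|_P$ to level $0$, and restrict the final map to $X_{\delta/2}$.

(b) Let $\tilde\rho$ be the retraction onto $\tilde X$ given by (a). For $\varepsilon\le\delta/2$, it is defined on $X$ and moves points of $X$ by at most $\kappa\varepsilon$. Choose $\varepsilon$ so that also $LM\kappa\varepsilon\le\delta/2$ and the closed $\kappa\varepsilon$-neighborhood of $S$ lies in $U$. Then $\rho(\pi((1-\tau)x+\tau\tilde\rho(x)))$ is a homotopy in $X$ from the identity to $\rho\circ\tilde\rho$. The same argument applies with $X$ and $\tilde X$ interchanged.

(c) Suppose that the weak slope exceeds $\gamma>0$ on $W$, and put $\Lambda=(LK+1)/\gamma$. For $w$ as in (P$_m$) and small $r$, consider $H(w(\zeta),\tau)$ on the cylinder $\mathbb B^m\times[0,\Lambda r]$. On the side and the top, its heights are at most $\varphi(x)-r$. Deforming the bottom onto the union of the side and the top gives (P$_m$) with $K'=K+\Lambda$. Theorems 2.1(a) and 3.1(b) now give (Q$_m$) for all $m$.

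Conversely, let $\varphi|_S$ be $(n+1)$-stable with constant $\kappa\ge1$, and let $x\in W$. Let $P$ be the product of a cube in $U$ centered at $x$ with an interval $[0,h]$. Put
$$u(y,\tau)=\pi(y),\qquad t(y,\tau)=\varphi(\pi(y))-\tau,$$
so that $\varphi\circ u\le t+h$. We take the cube and $h$ so small that all levels used below lie in $(a,b)$.

Push $u$ successively through the levels $l_i=\max t+h-i\eta$, where $\eta=h/(8+8L\kappa)$, until $\min t$ is passed. Parametrize the concatenation $G(z,l)$ so that the push from $l_i$ to $l_{i+1}$ takes place as $l$ decreases from $l_i$ to $l_{i+1}$. By Definition 1.1 and (1),
$$\varphi(G(z,l))\le l+h/8,\qquad|G(z,l)-u(z)|\le\kappa\,[\varphi(u(z))-l+h/8]_+ .$$
Thus $u'(z)=G(z,t(z)+h/4)$ satisfies $\varphi\circ u'\le t+h/2$ and $|u'-u|\le\kappa h$. It equals $u$ wherever $\varphi\circ u\le t+h/8$.

Repeat this step with $h/2,h/4,\dots$, keeping $P$ and $t$ fixed. As at the end of the proof of Theorem 2.1(a), the maps converge to a map $u^\infty$ with $\varphi\circ u^\infty\le t$ and $|u^\infty-u|\le16\kappa(\varphi\circ u-t)=16\kappa\tau$. So the weak slope at $x$ is at least $1/(16\kappa)$. $\square$

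The first example shows that bounded multipliers alone do not give stability. The second shows that convexificators can certify stability when the Michel-Penot and Clarke subdifferentials cannot.

**Example 3.1** Let $S=\mathbb R^2$ and $g(x)=|x_1|-|x_2|+x_1/2$, as in Example 3.2 of Ref. [7]. At every point, one of the vectors $(0,\pm2)$ lies in $V(x,3)$, so (Q$_0$) holds. At the origin both vectors do, but no set $V(0,K')$ meets the axis $v_2=0$. Thus (Q$_1$) fails on every interval containing $0$. Accordingly, $X_0$ is connected, while $X_t$ has two components for $t<0$.

**Example 3.2** Let $S=\mathbb R^2$ and $g(x)=x_1+\big|x_2-2|x_1|\big|$. The map $\Psi(x)=(g(x),x_2-2|x_1|)$ is a bi-Lipschitz homeomorphism of $\mathbb R^2$, and
$$u_\tau=\Psi^{-1}\big(\Psi\circ u-\tau\,(g\circ u-t)_+\,(1,0)\big)$$
is a push to level $t$. By Theorem 3.1(b), (Q$_m$) holds for every $m$. On the other hand, $g$ is positively homogeneous, so $\partial^{mp}g(0)$ contains its gradients $(-1,\pm1)$ and $(3,\pm1)$. Hence $0$ belongs to the Michel-Penot subdifferential, and therefore to the Clarke subdifferential, of $g$ at $0$.

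## 4 Stability and Existence of Multipliers under (UCQ)

In this section, $S$ is closed and convex, and the data of (MPIS) need not be directionally differentiable. We use the following qualification.

**(UCQ)** There are $\gamma,\delta>0$ such that, for every $x\in S$ with $0<\theta(x)<\delta$,
$$\operatorname{dist}\Big(0,\ \operatorname{co}\bigcup_{j\in J(x)}\partial^{mp}g_j(x)+T(S,x)^-\Big)\ge\gamma .$$

By homogeneity, this says exactly that $\sum_j\beta_j\le1/\gamma$ whenever $\beta_j\ge0$, $|\xi|\le1$ and
$$0\in\xi+\sum_{j\in J(x)}\beta_j\partial^{mp}g_j(x)+T(S,x)^-$$
at such a point $x$. In other words, the Michel-Penot multipliers of the perturbed problems are uniformly bounded. Equality constraints may be entered as pairs of inequalities, since at most one member of a pair belongs to $J(x)$ when $\theta(x)>0$.

For a compact convex set $C$, a closed convex cone $T$ and $\gamma>0$, projecting $0$ onto $C+T^-$ shows that
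$$\operatorname{dist}(0,C+T^-)\ge\gamma\iff\max_{\xi\in C}\langle\xi,v\rangle\le-\gamma\ \text{ for some unit vector }v\in T.\tag{7}$$

**Lemma 4.1** *Let $\varphi$ be $L$-Lipschitz on $\mathbb R^n$ and let $\gamma>0$. Suppose that each $x\in S$ with $a<\varphi(x)<b$ admits a unit vector $v\in T(S,x)$ with $\varphi^\diamond(x;v)\le-\gamma$. Then $\varphi|_S$ is $k$-stable on $(a,b)$ for every $k$, with a constant depending only on $k$, $L$ and $\gamma$.*

*Proof* The metric projection is a 1-Lipschitz retraction onto $S$. In every model at $x$, the set $T$ is the convex cone $T(S,x)$, and
$$p(z+\lambda v)\le p(z)-\gamma\lambda,\qquad\forall z\in\mathbb R^n,\ \lambda\ge0 .$$
Let $e:\mathbb S^{m-1}\to V(x,K)$ and put $\Lambda=(LK+1)/\gamma$. The point $\Lambda v$ lies in $V(x,K+\Lambda)$. So do the values of $e+\lambda v$ for $0\le\lambda\le\Lambda$, and those of $\tau e+\Lambda v$ for $0\le\tau\le1$. These homotopies contract $e$ to $\Lambda v$. Thus (Q$_m$) holds, and Theorem 3.1(a) applies. $\square$

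**Theorem 4.1** *Let $S$ be compact and convex, let the data of (MPIS) be $L$-Lipschitz, and let (UCQ) hold.*

(a) *The inclusions $X_t\subset X_s$, $0\le t\le s<\delta$, are weak homotopy equivalences. Moreover, any system of $L$-Lipschitz constraints that satisfies (UCQ) with the same $\gamma$ and $\delta$, and is sufficiently close to $(g_j)$ uniformly on $S$, has a feasible set homotopy equivalent to $X$.*

(b) *Let $c$ be a minimax value of $F=\max_{i\in I}f_i$ on $X$. Then there is $\lambda>0$ such that, for every $\varepsilon\in(0,1)$, there are $x\in X$ with $|F(x)-c|<\varepsilon$ and multipliers $\alpha_i,\beta_j\ge0$ satisfying*
$$\sum_i\alpha_i=1,\qquad\sum_j\beta_j\le\lambda,\qquad\alpha_i[F(x)-f_i(x)]=0,\qquad\beta_jg_j(x)=0,$$
$$\operatorname{dist}\Big(0,\ \sum_i\alpha_i\partial^{mp}f_i(x)+\sum_j\beta_j\partial^{mp}g_j(x)+T(S,x)^-\Big)<\varepsilon .$$

*Proof* (a) By (UCQ) and (7), each $x\in S$ with $0<\theta(x)<\delta$ admits a unit vector $v\in T(S,x)$ with
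$$\theta^\diamond(x;v)\le-\gamma.\tag{8}$$
Now apply Lemma 4.1, Theorem 2.1(c) and Corollary 3.1(b).

(b) We use exact penalization (Ref. [3]). It preserves minimax values because the retraction $\rho$ of Corollary 3.1(a) is continuous. With $\kappa$ as in that corollary, choose $\lambda$ so that
$$\lambda\ge L\kappa,\qquad\lambda\gamma\ge L+1,\qquad\min_SF+\lambda\delta/2>c+1,$$
and put $\varphi=F+\lambda\theta_+$. Every $x\in S$ with $\varphi(x)<c+1$ lies in $X_{\delta/2}$ and satisfies $F(\rho(x))\le\varphi(x)$.

Let $P$, $Q$ and $u^0$ define $c$. Suppose that a map $u:P\to S$ agrees with $u^0$ on $Q$ and has $\max\varphi\circ u<c$. Then $\rho\circ u$ maps into $X$, agrees with $u^0$ on $Q$, and has $\max F\circ\rho\circ u<c$, which is impossible. Since $\varphi=F$ on $X$, it follows that $c$ is a minimax value of $\varphi|_S$.

By Theorem 2.1(c) and Lemma 4.1, there is $x\in S$ with $|\varphi(x)-c|<\varepsilon$ such that
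$$\varphi^\diamond(x;v)>-\varepsilon\quad\text{for all unit vectors }v\in T(S,x).\tag{9}$$
If $\theta(x)>0$, the vector in (8) gives $\varphi^\diamond(x;v)\le L-\lambda\gamma\le-1$, contrary to (9). Thus $x\in X$ and $\varphi(x)=F(x)$. Consequently, $\varphi^\diamond(x;\cdot)$ is at most the support function of
$$C=\operatorname{co}\bigcup_{f_i(x)=F(x)}\partial^{mp}f_i(x)+\lambda\operatorname{co}\Big(\{0\}\cup\bigcup_{g_j(x)=0}\partial^{mp}g_j(x)\Big).$$
By (7) and (9), $\operatorname{dist}(0,C+T(S,x)^-)<\varepsilon$. Writing out the corresponding element of $C$ gives the multipliers. $\square$

Theorem 2.1 needs no compactness, so it also applies in infinite dimensions.

**Theorem 4.2** *Let $Y$ be a Banach space and let $\varphi:Y\to\mathbb R$ be Fréchet differentiable at every point.*

(a) *If $\|\varphi'\|>\gamma>0$ on $\{a<\varphi<b\}$, then the inclusions $\{\varphi\le t\}\subset\{\varphi\le s\}$, $a\le t\le s<b$, are weak homotopy equivalences, and $(a,b)$ contains no minimax value.*

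(b) *For every minimax value $c$ of $\varphi$, there are $x_i\in Y$ with $\varphi(x_i)\to c$ and $\|\varphi'(x_i)\|\to0$.*

*Proof* (a) The metric $d(x,y)=\max\{\|x-y\|,|\varphi(x)-\varphi(y)|\}$ is complete, induces the norm topology, and makes $\varphi$ 1-Lipschitz. We verify (P$_m$) for this metric.

Let $a<\varphi(x)<b$ and $\ell=\varphi'(x)$. Choose $v$ with $\ell(v)=-1$ and $\|v\|<1/\gamma$. Given $K$, put $R=\max\{K,2,2/\gamma\}$. For all small $r$,
$$|\varphi(y)-\varphi(x)-\ell(y-x)|\le r/2\quad\text{whenever }\|y-x\|\le Rr .$$
Given $w$ as in (P$_m$), let $w'$ be the cone over its boundary values with vertex $x+2rv$. Then $\ell(w'-x)\le-3r/2$, and so $\varphi\circ w'\le\varphi(x)-r$. Both $w$ and $w'$ take their values in the convex set
$$\{y\mid\|y-x\|\le Rr,\ |\ell(y-x)|\le(R+1/2)r\},$$
which lies in the $d$-ball $B(x,(R+2)r)$. The linear homotopy from $w$ to $w'$ gives (P$_m$) with $K'=R+2$. Now apply Theorem 2.1(a) and (c).

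(b) Otherwise, the hypothesis of (a) would hold on some interval containing $c$. $\square$

We end with two examples that mark the limits of these results. The first exhibits the branching found in Ref. [17]. It shows that the qualifications must be uniform in $x$, and that a minimax level need not contain an exact stationary point.

**Example 4.1** Let $\psi:\mathbb R\to\mathbb R$ be smooth, with $\psi(s)=s$ for $|s|\ge2$ and with exactly three zeros $-1,0,1$, all simple. Put $e(x_1)=x_1^2/(1+x_1)$ for $x_1>0$, and define on $S=\mathbb R^2$
$$g(x)=\begin{cases}e(x_1)\,\psi(x_2/e(x_1)),&x_1>0,\\ x_2,&x_1\le0.\end{cases}$$
This function is smooth away from the origin. Since $g(x)=x_2+O(x_1^2)$, it is differentiable at the origin, with gradient $(0,1)$. For $x_1>0$ and $s=x_2/e(x_1)$, its gradient is
$$\big(e'(x_1)[\psi(s)-s\psi'(s)],\ \psi'(s)\big),$$
which is bounded and never zero. So $g$ is Lipschitz, and at each point $V(x,K)$ is convex and is nonempty for large $K$.

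Nevertheless, $X_0$ is path connected, while $X_t$ is disconnected for every $t<0$. Indeed, $X_t$ meets the horn $\{x_1>0,\ 0<x_2<e(x_1)\}$ and its exterior, but not its boundary. In particular, $0$ is a mountain pass value.

The second example shows that Theorem 4.2 fails for Lipschitz Gâteaux differentiable functions. For such functions $\varphi^\diamond(x;\cdot)$ is the Gâteaux derivative, so Lemma 4.1 also fails in infinite dimensions.

**Example 4.2** Regard $Y=\mathbb R\times L^2([0,1],\mathbb C)$ as a real Hilbert space. Let $e_1=(1,0)$ and $e_2=(0,1)$, and write $x=(x_1,z)$ and $x_2=\langle x,e_2\rangle$. For a constant $N>3$, define $p(0)=0$, $\Phi(0)=0$ and
$$p(x)=x_1+N\,(2x_2-3x_2^2/\|x\|),\qquad\Phi(x)=\big(x_1,\ \omega\mapsto e^{i\omega\ln\|x\|}z(\omega)\big).$$
The map $\Phi$ is a norm-preserving homeomorphism. Away from $0$, both $\Phi$ and $\Phi^{-1}$ are smooth, with derivatives of norm at most $2$. With $s=x_2/\|x\|$, we have
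$$\langle\nabla p(x),x/\|x\|\rangle=x_1/\|x\|+Ns(2-3s),\qquad\langle\nabla p(x),e_2\rangle=N(2-6s+3s^3).$$
The polynomials $s(2-3s)$ and $2-6s+3s^3$ have no common zero. So we may fix $N$ so large that $\|\nabla p\|\ge2$ away from $0$.

Then $\varphi=p\circ\Phi$ is Lipschitz, and $\|\nabla\varphi\|\ge1$ away from $0$. By the Riemann-Lebesgue lemma, $\langle\Phi(tx),e_2\rangle=o(t)$ as $t\to0$, for each fixed $x$. Hence $\varphi$ has the Gâteaux derivative $e_1$ at $0$, and its derivative has norm at least $1$ everywhere.

On the other hand, $p(\pm e_2)<0$, and $p\le0$ on the segment joining these two points. Every path between them meets the set $\{3x_2=\|x\|\}$, on which $p=x_1+N\|x\|/3\ge0$. Therefore $0$ is a mountain pass value of $p$, and hence of $\varphi$, although $\varphi$ has no Palais-Smale sequence.
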